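# Universal Approximation of Probabilistic Programs by Moment Matching: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Semantics approximates a bounded probabilistic program by replacing the distribution at each location with a Gaussian mixture that has the same moments up to a chosen order. The universal approximation theorem of Randone, Bortolussi, Incerto and Tribastone states that some choice of orders makes this approximation converge to the exact posterior. We prove it with one classical lemma, whose proof is included, and one induction. The induction carries convergence of moments instead of weak convergence, so the orders no longer have to be constructed. Any orders tending to infinity work, and the posterior moments converge too. Like the original proof, ours treats an observation as conditioning on an event. When an observation `x == c` is evaluated through a density instead, we show that the original statement is false in general, and that our proof still applies to observations with Gaussian noise.

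## 1 Introduction

A probabilistic program can draw random values, branch on them, and condition on observations. Its instructions act on the joint distribution of its variables [Kozen 1979], and inference asks for the distribution at the exit, called the posterior.

Randone et al. [2024] approximate the posterior by *Gaussian Semantics*. After each instruction $v$, the current distribution is replaced by a Gaussian mixture (GM) with the same moments up to an order $R(v)$. Their main result (Theorem 5.2) assumes that the exact distributions are determined by their moments and give no mass to the boundaries of the guards. It concludes that, for some sequence of maps $R^k$, the approximate posteriors converge weakly to the exact one. This paper gives a simpler proof, which also yields a stronger conclusion.

### 1.1 Motivating Example

Suppose that moments are matched up to order $k$ at every location of the following program.

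```
x1 = gauss(0,1)
if x1 > 0 then x2 = x1 * x1 else x2 = gauss(0,1)
skip
observe(x2 < 3)
```

On entering the first branch, the approximation has the correct moments up to order $k$. After the squaring, this is guaranteed only up to order $k/2$. After the observation it is not guaranteed for any moment, or even for the weight of the path, because the indicator of $x_2<3$ is not a polynomial. A convergence proof must control the errors that each location inherits.

The original proof does so by propagating weak convergence. Weak convergence does not control moments, so it gives no bound on the effect of the next matching step. The order at each location is therefore selected by a diagonal argument, according to the approximate distribution that arrives there. That argument does not say whether using order $k$ everywhere works.

### 1.2 Proposed Approach

We propagate the statement that *every moment converges to its exact value*. Matching preserves it trivially, since a given moment is left unchanged once the order is large enough. An instruction preserves it because each output moment is the integral, against the input, of an almost everywhere continuous function of polynomial growth. Such integrals converge by the method of moments. The same invariant was used for stochastic filtering by Zhao and Sarmavuori [2023]; see Section 7.

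*Contributions.*

i) We give a short, self-contained proof of the universal approximation theorem under its original hypotheses.

ii) The proof applies to all orders tending to infinity and to every moment-matching operator, and it gives convergence of the posterior moments.

iii) The definitions of Randone et al. contain a special density rule for `observe(x_i == c)`, which their proof does not treat. We show that their statement fails under this rule, so no proof can cover it in general. We also show that it holds under this rule for observations with fresh Gaussian noise.

*Paper Structure.* Sections 2–4 fix the definitions. Section 5 contains the theorem and its entire proof. Section 6, on which that proof does not depend, deals with the density rule. Sections 7 and 8 discuss related work and conclude.

## 2 Background

*Notation.* Let $\mathcal M$ be the set of finite nonnegative Borel measures on $\mathbb R^d$ with finite moments of all orders. We write $\mu(f)=\int f\,d\mu$. A Borel function $f$ has *polynomial growth* if $|f|$ is bounded by a polynomial. A GM is a finite mixture of possibly degenerate Gaussians, Dirac masses included. The density of $\mathcal N(0,\sigma^2)$ is $\varphi_\sigma$, and $x[x_i=t]$ is the vector $x$ with its $i$-th entry set to $t$.

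*Weak Convergence.* Finite measures $\mu_k$ converge *weakly* to $\nu$ if $\mu_k(f)\to\nu(f)$ for all bounded continuous $f$. For probability measures, this is convergence in the Lévy–Prokhorov metric. We use two textbook facts [Billingsley 1999, Sections 2 and 5], which pass from probability measures to finite measures by normalization.

- **F1)** If $\sup_k\mu_k(1+\|x\|^2)<\infty$, then a subsequence of $(\mu_k)$ converges weakly to a finite measure.
- **F2)** If $\mu_k\to\nu$ weakly, then $\mu_k(f)\to\nu(f)$ for every bounded Borel $f$ that is continuous $\nu$-almost everywhere.

*Measures Determined by Their Moments.* A sequence $\mu_k\in\mathcal M$ converges *in moments* to $\mu\in\mathcal M$ if $\mu_k(q)\to\mu(q)$ for every polynomial $q$. We call $\mu$ *determinate* if no other element of $\mathcal M$ has the same moments. The total mass is a moment, so the zero measure is determinate. Positive multiples of a determinate measure are determinate as well.

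## 3 Syntax and Exact Probabilistic Semantics

### 3.1 Syntax

We use the language of Randone et al. [2024]. A program $P=(V,E)$ is a finite acyclic control-flow graph over variables $x\in\mathbb R^d$, with one *entry* node and one *exit* node. Every other node may draw a vector $g$ of fresh independent GM variables. We write $\gamma$ for the law of $g$ and put $z=(x,g)$.

A *state* node carries `skip` or an assignment $x_i=E(z)$, where $E$ is affine or a product of two variables. A *test* node branches on a guard, and an *observe* node conditions on one. A guard is a Boolean constant, a linear inequality in $z$, or a condition $z_i=c$ or $z_i\ne c$. We identify it with the set $B$ on which it holds.

### 3.2 Exact Probabilistic Semantics

Along each path, Randone et al. propagate a weight $p$ and a distribution $D$. We record the pair as the single measure $\mu=pD$. In this notation, each node between entry and exit acts by an operator $K:\mathcal M\to\mathcal M$ of the form

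$$
(K\mu)(f)=\mu(K^*f),\qquad K^*f(x)=\int w(x,g)\,f\big(h(x,g)\big)\,\gamma(dg), \tag{1}
$$

where $h$ is a polynomial map and $w\ge0$ is bounded:

| Node | $h(z)$ | $w$ |
|---|---|---|
| `skip` | $x$ | $1$ |
| $x_i=E(z)$ | $x[x_i=E(z)]$ | $1$ |
| observe, or test with the true branch taken | $x$ | $\mathbb 1_B$ |
| test with the false branch taken | $x$ | $1-\mathbb 1_B$ |

The only original rule that differs from this table is the density rule for `observe(x_i == c)`, which is the subject of Section 6.

Let $\pi$ be a path from entry to exit, with inner nodes $v_1,\dots,v_m$ and operators $K_1,\dots,K_m$. Its semantics is given by

$$
\mu_0=\delta_0,\qquad \mu_j=K_j\mu_{j-1},\qquad [\![\pi]\!]=\mu_m .
$$

The semantics of the program is the normalized sum over its finitely many paths,

$$
[\![P]\!](f)=\frac{\sum_\pi[\![\pi]\!](f)}{\sum_\pi[\![\pi]\!](1)} . \tag{2}
$$

It is defined when the denominator is positive.

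## 4 Gaussian Semantics

The moment-matching operator $T_r$ replaces each component of a mixture by a GM with the same moments up to order $r$, keeping the weight of the component. Hence $T_r\mu\in\mathcal M$, and

$$
(T_r\mu)(q)=\mu(q)\qquad\text{for every polynomial } q \text{ with } \deg q\le r. \tag{3}
$$

Randone et al. select the GMs by a rule called *max entropy matching*. Section 5 uses only (3), so neither this rule nor the way a measure is split into components matters there.

For a map $R:V\to\mathbb N_0$, the Gaussian Semantics of a path is given by

$$
\mu^R_0=\delta_0,\qquad \mu^R_j=T_{R(v_j)}K_j\mu^R_{j-1},\qquad [\![\pi]\!]^R=\mu^R_m .
$$

The approximate posterior $[\![P]\!]^R$ is obtained from the measures $[\![\pi]\!]^R$ as in (2).

## 5 Universal Approximation Theorem

**Theorem 5.1.** *Let $P$ be a program for which $[\![P]\!]$ is defined. Suppose that along every path:*

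- **H1)** *each $\mu_j$ is determinate;*
- **H2)** *if $v_j$ is a test or observe node with guard $B$, then $(\mu_{j-1}\otimes\gamma)(\partial B)=0$.*

*Let $R^k:V\to\mathbb N_0$ be any maps with $R^k(v)\to\infty$ for every $v$, for example $R^k\equiv k$. Then $[\![P]\!]^{R^k}$ is defined for all large $k$, and*

$$
[\![P]\!]^{R^k}(f)\longrightarrow[\![P]\!](f)
$$

*for every continuous $f$ of polynomial growth. In particular, $[\![P]\!]^{R^k}\to[\![P]\!]$ weakly and in moments.*

### 5.1 The Hypotheses

For a measure $pD$ with $p>0$, H1 and H2 are exactly the conditions that Randone et al. impose on $D$. For $p=0$ they hold automatically.

To check H1 in examples, it suffices that $\mu(e^{t\|x\|})<\infty$ for some $t>0$. This is a special case of the multivariate Carleman criterion [de Jeu 2003]. The program of Section 1.1 satisfies it. That program also satisfies H2, since the variables it tests have no atoms.

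### 5.2 Proof

The following lemma is a standard form of the method of moments [Fréchet and Shohat 1931; Billingsley 1995, Section 30]. We include the usual argument so that nothing beyond F1 and F2 is quoted.

**Lemma 5.2.** *Let $\mu_k\to\mu$ in moments, with $\mu$ determinate. Then $\mu_k(f)\to\mu(f)$ for every $f$ of polynomial growth that is continuous $\mu$-almost everywhere.*

*Proof.* It is enough to show that every subsequence has a further subsequence along which the conclusion holds. By F1, we may thus assume that $\mu_k$ converges weakly to some finite measure $\nu$.

Let $f$ have polynomial growth and be continuous $\nu$-almost everywhere, and put $f_M=\max(-M,\min(f,M))$. Since $f^2$ is bounded by a polynomial, $C=\sup_k\mu_k(f^2)$ is finite. F2 gives $\nu(f_M^2)\le C$, so $\nu(f^2)\le C$ by monotone convergence. From $|f-f_M|\le f^2/M$ we get

$$
|\mu_k(f)-\nu(f)|\le|\mu_k(f_M)-\nu(f_M)|+2C/M .
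$$

Letting $k\to\infty$, using F2, and then $M\to\infty$ gives $\mu_k(f)\to\nu(f)$. Applied to polynomials, this shows that $\nu$ has the moments of $\mu$. Hence $\nu=\mu$, and the lemma follows. ∎

*Proof of Theorem 5.1.* Fix a path and write $\mu^k_j$ for $\mu_j^{R^k}$. We show by induction on $j$ that $\mu_j^k\to\mu_j$ in moments. For $j=0$ all these measures equal $\delta_0$.

Let $j\ge1$, let $q$ be a polynomial, and put $F=K_j^*q$. The integrand that defines $F$ in (1) is bounded in absolute value by $a(1+\|x\|^2)^b(1+\|g\|^2)^b$ for some $a,b\in\mathbb N$. Since $\gamma$ has all moments, $F$ has polynomial growth.

By the same bound and dominated convergence, $F$ is continuous at $x$ whenever $w$ is continuous at $(x,g)$ for $\gamma$-almost every $g$. The discontinuity set of $w$ is empty or equal to $\partial B$. By H2 and Fubini's theorem, $F$ is therefore continuous $\mu_{j-1}$-almost everywhere.

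As soon as $R^k(v_j)\ge\deg q$, equations (3) and (1) give

$$
\mu_j^k(q)=(K_j\mu^k_{j-1})(q)=\mu^k_{j-1}(F)\;\longrightarrow\;\mu_{j-1}(F)=\mu_j(q).
$$

The limit is Lemma 5.2, which applies by H1 and the induction hypothesis. This completes the induction.

Lemma 5.2 at $j=m$ now gives $[\![\pi]\!]^{R^k}(f)\to[\![\pi]\!](f)$ for every continuous $f$ of polynomial growth, including $f=1$. Summing over paths, the numerator and denominator in (2) converge, and the denominator has a positive limit. ∎

### 5.3 Comparison with the Original Proof

The only earlier proof known to us is that of Randone et al. [2024, Appendix D]. It quotes the method of moments and then has four parts.

- A continuity lemma for the exact semantics is proved by cases on the node type (their Lemma D.2). Here it is replaced by one use of dominated convergence.
- A diagonal lemma in the Lévy–Prokhorov metric controls the matching step (their Lemma D.3). Here that step is the identity (3).
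- The orders are constructed node by node along each path. Here they are arbitrary.
- Paths of weight zero receive a separate argument. Here they need none, because we normalize only at the end.

The diagonal argument also leaves two points implicit. It applies the method of moments to the *approximate* distributions, whose determinacy is not part of H1. It also chooses orders path by path, although $R^k$ must take a single value at a node shared by several paths. Both points can be settled with further work, but neither arises above.

## 6 Point Observations

Call an observe node labelled $x_i==c$ a *point observation*. The proof of Randone et al. handles all observe nodes by the argument for tests, that is, as conditioning on an event. Theorem 5.1 covers this reading.

Their definition of the semantics, however, gives point observations a *density rule*: the density of the input measure is evaluated at $x_i=c$. Consider a component of a GM. If $x_i$ has positive variance, the rule conditions the component on $x_i=c$ and multiplies its weight by the density of $x_i$ at $c$. If $x_i$ is a constant different from $c$, the component gets weight zero.

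In this section we adopt the density rule and max entropy matching. The latter first minimizes the number of components. It then minimizes the negative entropy plus the squared norms of the means and covariances. We need two consequences.

- **M1)** For $r\ge2$, $T_r$ fixes every GM. Indeed, a Gaussian is the only single Gaussian with its own mean and covariance.
- **M2)** For $r\le1$ and $d=2$, every component returned by $T_r$ has covariance $sI$ with $s\ge1/2$. Indeed, one Gaussian suffices for each input component, and its covariance minimizes $-\frac12\log\det\Sigma+\|\Sigma\|^2$. This gives $s=1/2$ for the Frobenius norm and $s=1/\sqrt2$ for the spectral norm.

### 6.1 Observations with Gaussian Noise

**Proposition 6.1.** *Theorem 5.1 holds under the density rule if the parent of every point observation $x_i==c$ is an assignment $x_i=L(z)+\mathtt{gauss}(0,\sigma)$ with $L$ affine and $\sigma>0$.*

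*Proof.* Given $z$, the assigned value has density $t\mapsto\varphi_\sigma(t-L(z))$. The two nodes together therefore act by (1), with $h(z)=x[x_i=c]$ and the bounded continuous weight $w(z)=\varphi_\sigma(c-L(z))$.

In Gaussian Semantics, the assignment receives a GM and, being affine, returns a GM. By M1, the matching between the two nodes does nothing once its order is at least 2. We may thus treat the pair as a single node, and the proof in Section 5.2 applies unchanged. ∎

### 6.2 A Counterexample in General

Let $Q_c$ be the following program.

```
v1:  x1 = gauss(0,1)
v2:  x2 = x1 * x1
v3:  x2 = x2 + gauss(0,1/2)
v4:  observe(x1 == c)
```

The exact input of $v_4$ has the smooth positive density $\varphi_1(x_1)\varphi_{1/2}(x_2-x_1^2)$. So H2 holds, and $[\![Q_c]\!]=\delta_c\otimes\mathcal N(c^2,1/4)$. H1 holds by the criterion of Section 5.1.

**Proposition 6.2.** *There is a $c$ such that, under the density rule, $[\![Q_c]\!]^{R^k}$ does not converge weakly to $[\![Q_c]\!]$ for any sequence of maps $R^k$.*

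*Proof.* Write $r_j=R(v_j)$, and let $G$ be the GM returned by $v_2$. It depends only on $r_1$ and $r_2$.

If $r_2\ge4$, then (3) gives $G\big((x_2-x_1^2)^2\big)=0$, so $G$ is supported on a parabola. The support of a Gaussian is an affine subspace, so every component of $G$ is a Dirac mass. If $r_2\le3$, there are only finitely many possibilities for $G$, because all $r_1\ge2$ give the same result by M1.

Now consider all components of all possible $G$. Those in which $x_1$ is constant give a countable set $A$ of values of $x_1$. There are finitely many others, and in each of them $\mathbb E[x_2\mid x_1=t]$ is an affine function $\ell(t)$. Choose $c\notin A$ so large that $\ell(c)<c^2$ for all these $\ell$. Every map $R$ falls into one of three cases.

1. *$r_3,r_4\ge2$ and $r_2\ge4$.* By M1, in every component entering $v_4$ the variable $x_1$ is a constant in $A$. The total weight becomes zero, so $[\![Q_c]\!]^R$ is undefined.

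2. *$r_3,r_4\ge2$ and $r_2\le3$.* By M1, the output depends only on $G$, so there are finitely many outputs. In each one that is defined, the mean of $x_2$ is a convex combination of values $\ell(c)<c^2$. None of them equals $[\![Q_c]\!]$.

3. *$r_3\le1$ or $r_4\le1$.* By M1 and M2, if the output is defined, then $x_2$ has variance at least $1/2$ in each of its Gaussian components. The integral of $\cos(x_2-c^2)$ is then at most $e^{-1/4}$, whereas under $[\![Q_c]\!]$ it equals $e^{-1/8}$.

All defined outputs therefore lie in a weakly closed set that does not contain $[\![Q_c]\!]$. ∎

The failure can also produce a well-defined but wrong answer. Put $Q_c$ in one branch of a fair coin toss and `skip` in the other. With $R\equiv k\ge4$, Gaussian Semantics returns $\delta_0$, while the exact posterior gives positive weight to $\delta_c\otimes\mathcal N(c^2,1/4)$.

## 7 Further Related Work

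*Moment Filters.* The closest argument to ours is due to Zhao and Sarmavuori [2023]. They prove that a quadrature filter converges by carrying convergence of moments from one time step to the next. They assume that the exact distributions are determinate and that the integrands are bounded continuous or polynomial. In a program, guards make the integrands discontinuous and paths may have weight zero, which Section 5.2 accommodates. Earlier, Campillo [1986], building on work of Dawson, proved convergence of the one-dimensional Gauss–Galerkin filter by the method of moments.

*Semantics.* Unnormalized measures, and the duality between $K$ and $K^*$ in (1), come from Kozen [1979, 1983]. Randone et al. [2026] introduce a smoothed form of second-order Gaussian Semantics. Their convergence theorem concerns vanishing smoothing at that fixed order.

*Conditioning.* Difficulties with conditioning on null events in probabilistic programs are discussed by Jacobs [2021]. That independent noise makes conditioning well behaved is also a familiar idea; Ackerman et al. [2019] establish a version of it for computability.

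## 8 Conclusions

With convergence of moments as the invariant, the universal approximation theorem follows from the method of moments by a single induction. The proof shows that one may use the same order at every location and choose the matching mixtures freely. It also shows that posterior means and variances converge, which weak convergence alone does not imply. Under the density rule for point observations, the theorem needs an additional hypothesis, and fresh Gaussian noise on the observed variable is a sufficient one. The argument uses compactness and gives no rate of convergence.
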